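\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}{Definition}

\newcommand{\w}{\omega}
\newcommand{\vf}{\vec{f}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fql}{\mathbb{F}_{q^\ell}}
\newcommand{\mfK}{\mathfrak{K}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{On the Worst-Case Key Size of Secure Multicast\\
on Networks Solvable over a Given Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure network coding uses a random key at the source to hide a message from an eavesdropper on $r$ channels. Guang, Lu and Fu showed that, for scalar linear codes over a large enough field, the optimal key has $r$ symbols at every feasible information rate. In this letter, we ask how many $q$-ary key symbols are needed when the network is only known to have an $n$-dimensional linear multicast code over $\Fq$. Secure codes may be nonlinear at every node and may use packets of any length. The key is uniform and decoding is error-free. For $2\le r<n$ and a message of $\w$ symbols, we prove that the key size for perfect security on the worst such network is
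$\Theta\big(r^2+r\sqrt{\w}+r\w/(n-r)\big)$,
with absolute constants. The upper bound is attained by the known rank-metric scheme. The first two terms of the lower bound are new, and they hold on an explicit network with $q^n-1$ intermediate nodes. We also show that these terms are a cost of perfect security. If $i$ symbols may leak, where $1\le i\le r$, $i<\w$ and $\w+r-i<n$, then the worst-case key size is $r-i$ up to an additive $O(1+\log_q(\w+r))$.
\end{abstract}

\begin{IEEEkeywords}
Secure network coding, key size, nonlinear codes, perfect security, imperfect security, Grassmann scheme
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oding} at intermediate nodes lets a source multicast at the minimum cut capacity $C_{\min}$ of a network \cite{ACLY}, and linear network codes (LNCs) over a suitable finite field reach this rate \cite{LYC}.

When some channels are wiretapped, the source has to mix the message with a random key. Cai and Yeung \cite{CY} constructed secure LNCs that deliver $C_{\min}-r$ message symbols, consume $r$ key symbols, and reveal nothing on any $r$ channels. Their construction may call for a field much larger than the one needed for plain multicast. Feldman \textit{et al.} \cite{FMSS} showed that a smaller field suffices if some rate is given up, and that scalar linear precoding of a given LNC at full rate can need a large field. Silva and Kschischang \cite{SK} used rank-metric codes to secure every $n$-dimensional LNC over its own field. They also proved that a scheme which secures all such LNCs at the maximum rate needs packets of at least $n$ symbols.

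Less is known about the size of the key. For a message of $\w$ symbols, the entropy argument of \cite{CY} gives the lower bound of $r\w/(C_{\min}-r)$ key symbols, and Cheng and Yeung \cite{ChY} extended it to arbitrary wiretap sets. These bounds are proportional to $\w$ and say little about short messages. Guang, Lu and Fu \cite{GLF} proved that a scalar linear code needs $r$ key symbols even when $\w+r<C_{\min}$, and that $r$ symbols suffice over a large enough field. They concluded that the optimal key depends on the security constraint alone. For arbitrary codes and short messages, the closest results we know are the logarithmic bounds on share size in threshold secret sharing, due to Kilian and Nisan and to Bogdanov \textit{et al.} (see \cite{BGK}). A quadratic lower bound on randomness is known for the different problem of computing a sum privately \cite{GIS}.

A count of $r$ symbols leaves open how long each symbol is. Suppose that a network already multicasts over $\Fq$, for instance over the binary field. How many $q$-ary random symbols does it cost to make the transmission secure? One might hope to keep the answer $r$ by redesigning the code, by using nonlinear operations, or by spending many network uses on a short message. In this letter, we show that for large $r$ all of these together do not suffice. On some networks a single message symbol costs $\Omega(r^2)$ key symbols. Moreover, for $r\ge2$ the key has to grow like $r\sqrt{\w}$, however large the minimum cut is. Together with the entropy bound, these bounds determine the worst case up to an absolute constant factor. Unlike the converses in \cite{FMSS,SK,GLF}, they assume nothing about linearity, transmission rate or packet length. For imperfect security, in contrast, we show that the value $r-i$ stated in \cite{GLF} remains the worst-case answer over every field, up to a logarithmic term, when $1\le i<\w$.

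Our main tool is a low-degree polynomial that is very small on every non-spanning set of vectors. It is built from the Grassmann association scheme \cite{Del}. Matrices from this scheme were used by Sherstov and Storozhenko \cite{SS} to prove quadratic communication bounds for subspace problems.

\section{Main Results}

Let $G=(V,E)$ be a finite directed acyclic network with source $s$ and set of sinks $T$. An $n$-dimensional LNC over $\Fq$ assigns a column vector $\vf_e\in\Fq^n$ to each channel $e$. At every node other than $s$, the vectors of the outgoing channels are linear combinations of those of the incoming channels.

\begin{defn}
We call $G$ a \emph{$(q,n)$-network} if it has an $n$-dimensional LNC over $\Fq$ in which the vectors entering each sink span $\Fq^n$.
\end{defn}

The message $M$ is uniform on $\Fq^{\w}$, where $\w\ge1$. The key $K$ is independent of $M$ and uniform on a finite set $\mfK$. A \emph{code} sends on each channel $e$ a symbol $Y_e$ from an arbitrary finite alphabet. This symbol is a function of $(M,K)$ if $e$ leaves $s$, and otherwise a function of the symbols entering the tail of $e$. Every sink must recover $M$ without error. We write $Y_A=(Y_e:e\in A)$. The code has \emph{security-level} $r$ if $I(M;Y_A)=0$ for all $A\subseteq E$ with $|A|\le r$.

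\begin{defn}
As in \cite{GLF}, the rate of the key is
$$r_K=\frac{H(K)}{\log q}=\log_q|\mfK|.$$
Its minimum over all codes on $G$ that meet the security requirement is denoted by $r_K^*$.
\end{defn}

Since the alphabets are arbitrary, $Y_e$ may stand for many uses of the channel $e$. Thus $r_K$ counts the key symbols of the whole transmission. All our lower bounds hold on the following network.

\begin{defn}
Let $\mP=\Fq^n\setminus\{0\}$. The \emph{basis network} $G_{q,n}$ has an intermediate node $u$ and one channel $(s,u)$ for each $u\in\mP$. For each basis $B$ of $\Fq^n$, it has a sink $t_B$ and the channels $(u,t_B)$, $u\in B$.
\end{defn}

Assigning the vector $u$ to all channels at the node $u$ shows that $G_{q,n}$ is a $(q,n)$-network with $C_{\min}=n$.

\subsection{Perfect Security Case}

\begin{thm}\label{thm_main}
Let the security-level be $r$, where $2\le r<n$, and put
$$\Lambda=\max\Big\{r,\ \sqrt{\w},\ \frac{\w}{n-r}\Big\}.$$
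Then $r_K^*\le 3r\Lambda$ on every $(q,n)$-network, and $r_K^*\ge r\Lambda/16$ on $G_{q,n}$. In particular, for $\w+r\le n$ the largest value of $r_K^*$ over all $(q,n)$-networks is $\Theta(r^2+r\sqrt{\w})$.
\end{thm}

\begin{IEEEproof}
We begin with the achievability. It uses the scheme of \cite{SK} on a suitable number of dimensions, and we include it for completeness.

\noindent\textbf{Construction:}
\begin{enumerate}
\item Put $h=\min\{n-r,\lceil\sqrt{\w}\,\rceil\}$ and $\ell=\max\{r+h,\lceil \w/h\rceil\}$. Then $h\ell\ge\w$ and $\ell\le2\Lambda+1\le3\Lambda$.
\item Fix an $\Fq$-linear map $\phi:\Fq^n\to\Fql$ of rank $r+h$.
\item Let the key be $(c_0,\dots,c_{r-1})\in\Fql^r$, and encode $M$ injectively as $(c_r,\dots,c_{r+h-1})\in\Fql^h$. Define $L(z)=\sum_{j=0}^{r+h-1}c_jz^{q^j}$.
\item Send $L(\phi(\vf_e))$ on each channel $e$.
\end{enumerate}

The map $L\circ\phi$ is $\Fq$-linear, so the intermediate nodes can use the coefficients of the given LNC. Each sink learns $L$ at $q^{r+h}>\deg L$ points and hence recovers $M$. The eavesdropper learns at most the restriction of $L$ to an $r$-dimensional $\Fq$-subspace of $\Fql$. The key part of $L$ has degree less than $q^r$, so for a fixed message the $q^{r\ell}$ keys give distinct restrictions. There are exactly $q^{r\ell}$ linear maps from that subspace to $\Fql$. The restriction is therefore uniform for every message, and $r_K^*\le r\ell\le3r\Lambda$.

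For the converse, fix any code on $G_{q,n}$ with security-level $r$. Only the channels $(s,u)$ will be wiretapped. We write $Y_u$ for the symbol on $(s,u)$ and regard it as a function on $\Omega=\Fq^{\w}\times\mfK$. For $x,y\in\Omega$, let
$$Z(x,y)=\{u\in\mP:\ Y_u(x)=Y_u(y)\}.$$
If $Z(x,y)$ contains a basis $B$, then $t_B$ receives the same symbols under $x$ and $y$. Hence
\begin{equation}\label{eq_hyp}
\text{if $x$ and $y$ have different messages, then $Z(x,y)$ lies in a hyperplane.}
\end{equation}
We derive four lower bounds.

\emph{Step 1: $r_K\ge r\w/(n-r)$.}
This is the argument of \cite{CY}. Fix a basis $B$. By Han's inequality \cite{Han}, some $A\subset B$ with $|A|=r$ has $H(Y_A)\ge\frac rnH(Y_B)$. Decodability and security give
$$H(M)=I(M;Y_B|Y_A)\le H(Y_B)-H(Y_A)\le\frac{n-r}{r}H(Y_A),$$
and $H(Y_A)=H(Y_A|M)\le H(K)$.

\emph{Step 2: $r_K\ge r$.}
Let $A$ be the set formed by $r$ independent uniform draws from $\mP$. If $x$ and $y$ have different messages, then $\Pr[A\subseteq Z(x,y)]\le q^{-r}$ by (\ref{eq_hyp}). So for every $x$, the expected number of messages consistent with $Y_A(x)$ is at most $1+(q^{\w}-1)|\mfK|q^{-r}$. By Jensen's inequality,
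\begin{equation}\label{eq_list}
\Ex_A\, H(M|Y_A)\le\log\big(1+(q^{\w}-1)|\mfK|q^{-r}\big).
\end{equation}
This inequality uses only decodability. By security its left side equals $\log q^{\w}$, so $|\mfK|\ge q^r$.

The other two steps rest on the next lemma, which is proved after the theorem. For a polynomial $p$ in variables $z_u$, $u\in\mP$, and a set $Z\subseteq\mP$, we write $p(Z)$ for the value of $p$ at the indicator vector of $Z$.

\begin{lemma}\label{lem_poly}
For every integer $k$ with $1\le k<n/3$, there is a real polynomial $p_k$ of degree at most $2k$ such that $p_k(\mP)=1$ and
$$|p_k(Z)|\le q^{-k(k+3)/2}$$
for every $Z\subseteq\mP$ that lies in a hyperplane.
\end{lemma}

Let $\mF_j$ be the real vector space spanned by the functions on $\Omega$ that are determined by at most $j$ of the symbols $Y_u$. By security and linearity,
\begin{equation}\label{eq_sec}
\Ex[g\,|\,M=m]\ \text{ does not depend on $m$, for every } g\in\mF_r.
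\end{equation}
For $k$ as in the lemma and $x\in\Omega$, define $g_x(y)=p_k(Z(x,y))$. A monomial of $p_k$ tests whether $y$ agrees with $x$ on at most $2k$ channels, so $g_x\in\mF_{2k}$. By (\ref{eq_hyp}) and the lemma,
\begin{equation}\label{eq_g}
g_x(x)=1,\qquad g_x(y)^2\le q^{-k(k+3)}\ \text{ if $x$ and $y$ have different messages.}
\end{equation}

\emph{Step 3: $r_K\ge r^2/16$.}
For $r\le3$ this follows from Step 2. Otherwise take $k=\lfloor r/4\rfloor$, so that $1\le k<n/3$ and $g_x^2\in\mF_{4k}\subseteq\mF_r$. Let $x$ have the message $m$, and let $m'\ne m$. By (\ref{eq_sec}) and (\ref{eq_g}),
\begin{equation}\label{eq_quad}
\frac1{|\mfK|}\le\Ex[g_x^2\,|\,M=m]=\Ex[g_x^2\,|\,M=m']\le q^{-k(k+3)}.
\end{equation}
Hence $r_K\ge k(k+3)\ge(4k+3)^2/16\ge r^2/16$.

\emph{Step 4: $r_K\ge r\sqrt{\w}/16$.}
This follows from Step 1 if $\sqrt{\w}\ge n/16$, from Step 2 if $\sqrt{\w}\le16$, and from Step 3 if $\sqrt{\w}\le r$. So assume that
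$$\max\{r,16\}<\sqrt{\w}<n/16.$$
Take $k=\lceil\sqrt{\w}\,\rceil\le\frac{17}{16}\sqrt{\w}<n/3$ and $j=\lfloor r/2\rfloor\ge r/3$. We estimate $\dim\mF_{2k}$ from both sides.

The upper estimate adapts the dimension argument for sample spaces with limited independence \cite{ABI}. Suppose that $g\in\mF_j$ vanishes on $\{m\}\times\mfK$ for one message $m$. Since $g^2\in\mF_r$, (\ref{eq_sec}) gives $\Ex[g^2|M=m']=0$ for all $m'$, so $g=0$. Restriction to $\{m\}\times\mfK$ is thus injective on $\mF_j$, and $\dim\mF_j\le|\mfK|$. Next, the indicator of a joint value of at most $2k$ symbols is a product of $\lceil 2k/j\rceil$ members of $\mF_j$, and such indicators span $\mF_{2k}$. Expanding each factor in a basis of $\mF_j$ yields
\begin{equation}\label{eq_up}
\dim\mF_{2k}\le|\mfK|^{\lceil 2k/j\rceil}.
\end{equation}

For the lower estimate, choose one point $x_m\in\Omega$ with each message $m$, and form the symmetric $q^{\w}\times q^{\w}$ matrix $\Gamma=\big(g_{x_m}(x_{m'})\big)$. Its rows are restrictions of members of $\mF_{2k}$. Its diagonal entries are $1$, and its other entries have squares at most $q^{-\w}$, by (\ref{eq_g}) and $k^2\ge\w$. The Cauchy--Schwarz inequality for its nonzero eigenvalues (as in \cite{Alon}) gives
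\begin{equation}\label{eq_low}
\dim\mF_{2k}\ge\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}(\Gamma^2)}\ge\frac{q^{2\w}}{2q^{\w}}\ge q^{\w-1}.
\end{equation}
Finally, $\lceil2k/j\rceil\le6k/r+1\le8\sqrt{\w}/r$. Comparing (\ref{eq_up}) with (\ref{eq_low}), we obtain
$$r_K\ge\frac{(\w-1)\,r}{8\sqrt{\w}}\ge\frac{r\sqrt{\w}}{16}.$$
Steps 1, 3 and 4 together give $r_K\ge r\Lambda/16$.
\end{IEEEproof}

It remains to construct the polynomial. We use a quadratic form indexed by subspaces, which is a multiple of a projection inside each hyperplane but has large row sums in the whole space.

\begin{IEEEproof}[Proof of Lemma \ref{lem_poly}]
Put $N=n-k$, so that $N\ge2k+1$. Let $\mG$ be the set of $k$-dimensional subspaces of $\Fq^n$, and let $\gb{a}{b}$ denote the $q$-binomial coefficient. The \emph{distance} between $U,U'\in\mG$ is $k-\dim(U\cap U')$. Define
\begin{equation}\label{eq_rec}
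\psi_0=1,\qquad (q^{j+1}-1)\psi_j+(q^N-q^{j+1})\psi_{j+1}=0\quad(0\le j<k).
\end{equation}
Let $\Psi$ be the $\mG\times\mG$ matrix whose entry is $\psi_j$ on pairs at distance $j$.

We first compute the row sum $S$ of $\Psi$. There are $q^{j^2}\gb{k}{j}\gb{N}{j}$ subspaces at distance $j$ from a given one \cite[Sec.~9.3]{BCN}. By (\ref{eq_rec}),
$$\psi_j\gb{N}{j}=(-1)^j\prod_{b=1}^j\frac{q^b-1}{q^b(q^{N-b}-1)}\cdot\frac{q^{N-b+1}-1}{q^b-1}
=(-1)^jq^{-j(j+1)/2}\,\frac{q^N-1}{q^{N-j}-1}.$$
We expand $1/(q^{N-j}-1)=\sum_{\nu\ge1}q^{-\nu(N-j)}$ and apply the $q$-binomial theorem to get
\begin{align*}
S&=(q^N-1)\sum_{\nu\ge1}q^{-\nu N}\sum_{j=0}^k(-1)^jq^{j(j-1)/2}\gb{k}{j}q^{\nu j}\\
 &=(q^N-1)\sum_{\nu\ge1}q^{-\nu N}\prod_{b=0}^{k-1}(1-q^{\nu+b}).
\end{align*}
Every term has the sign $(-1)^k$. Keeping only $\nu=1$ gives
\begin{equation}\label{eq_S}
|S|\ge(1-q^{-N})\prod_{b=1}^k(q^b-1).
\end{equation}

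Next, fix a hyperplane $\mH$ and let $\mG_{\mH}=\{U\in\mG:U\subseteq\mH\}$. Let $\mN$ be the space of real functions $\xi$ on $\mG_{\mH}$ such that
\begin{equation}\label{eq_null}
\sum_{U'\in\mG_{\mH}:\ U'\supset W}\xi(U')=0\quad\text{for every $(k-1)$-dimensional } W\subseteq\mH,
\end{equation}
and let $\Pi$ be the orthogonal projection onto $\mN$. The group $\mathrm{GL}(\mH)$ preserves $\mN$ and is transitive on the ordered pairs in $\mG_{\mH}$ at each distance $j=0,\dots,k$. So the entries of $\Pi$ take a single value $\pi_j$ at distance $j$.

Take $U\in\mG_{\mH}$ and $0\le j<k$, and choose a $(k-1)$-dimensional $W\subseteq\mH$ with $\dim(U+W)=k+j$. Among the $(q^N-1)/(q-1)$ members of $\mG_{\mH}$ that contain $W$, exactly $(q^{j+1}-1)/(q-1)$ lie in $U+W$. These are at distance $j$ from $U$, and the others are at distance $j+1$. The row of $\Pi$ indexed by $U$ satisfies (\ref{eq_null}), so the numbers $\pi_j$ obey the recurrence in (\ref{eq_rec}). Hence $\Pi$ is $\pi_0$ times the submatrix of $\Psi$ indexed by $\mG_{\mH}$. Taking the trace of $\Pi$ and counting the equations in (\ref{eq_null}), we find
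$$\pi_0=\frac{\dim\mN}{|\mG_{\mH}|}\ge1-\gb{n-1}{k-1}\Big/\gb{n-1}{k}=\frac{q^N-q^k}{q^N-1}.$$
Together with (\ref{eq_S}) and $N-k\ge k+1$, this gives
\begin{equation}\label{eq_pS}
\pi_0|S|\ge q^{k(k+1)/2}\prod_{b=1}^{k+1}(1-q^{-b})\ge\frac14\,q^{k(k+1)/2},
\end{equation}
because $\prod_{b\ge1}(1-2^{-b})\ge\frac12\big(1-\sum_{b\ge2}2^{-b}\big)=\frac14$.

Now fix a basis $B_U$ of each $U\in\mG$, put $a_U=\prod_{u\in B_U}z_u$, and define
$$p_k=\frac1{S\,|\mG|}\sum_{U,U'\in\mG}\Psi(U,U')\,a_Ua_{U'}.$$
This polynomial has degree at most $2k$, and $p_k(\mP)=1$. If $Z\subseteq\mH$, then $a_U=0$ for $U\notin\mG_{\mH}$. Let $a\in\{0,1\}^{\mG_{\mH}}$ be the vector of the remaining values. Summing (\ref{eq_null}) over all $W$ shows that $\Pi\mathbf 1=0$, so
$$0\le a^{\top}\Pi a=\big\|\Pi\big(a-\tfrac12\mathbf 1\big)\big\|^2\le\tfrac14|\mG_{\mH}|.$$
Since $|\mG_{\mH}|/|\mG|=(q^N-1)/(q^n-1)\le q^{-k}$, it follows from (\ref{eq_pS}) that
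$$|p_k(Z)|=\frac{a^{\top}\Pi a}{\pi_0|S|\,|\mG|}\le q^{-k-k(k+1)/2}=q^{-k(k+3)/2},$$
as required.
\end{IEEEproof}

\begin{rem}
For $n\ge2r$, the worst-case key passes through three regimes as the message grows. It has order $r^2$ for $\w\le r^2$, order $r\sqrt{\w}$ for $r^2\le\w\le(n-r)^2$, and order $r\w/(n-r)$ beyond that. So short messages do have a fixed cost, as in \cite{GLF}, but this cost is quadratic in $r$.
\end{rem}

\begin{rem}
Step 3 uses only two messages. For a nonuniform key, (\ref{eq_quad}) holds with the probability of any one key in place of $1/|\mfK|$. Thus, for $4\le r<n$, hiding one bit on $G_{q,n}$ requires $H(K)\ge\frac{r^2}{16}\log q$ under every key distribution. In particular, a key of $r$ symbols from an alphabet of size $q'$ is possible on this network only if $q'\ge q^{r/16}$. The large-field assumption in \cite{GLF} therefore cannot be removed by any change of code.
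\end{rem}

\begin{rem}
The lower bound on $G_{q,n}$ needs $r\ge2$. For $r=1<n$ and any $\w\le n$, three key symbols suffice on this network. Pad $M$ with zeros to a row vector of length $n$, and send $Mu+K_0$ through each node $u$, where $K_0$ is uniform on $\Fq$. Deliver $K_0$ to the sinks by the construction above, which takes two more key symbols.
\end{rem}

\subsection{Imperfect Security Case}

Following \cite{CY,GLF}, a code has \emph{imperfect-security-level} $i$ against $r$ channels if $I(M;Y_A)\le i\log q$ whenever $|A|\le r$. For $\w\le i$ this condition is empty, so we assume $i<\w$. The next theorem shows that one leaked symbol already removes both the quadratic term and the square-root term.

\begin{thm}\label{thm_imp}
Let the imperfect-security-level against $r$ channels be an integer $i$ with $1\le i\le r$ and $i<\w$, and let $\w+r-i<n$. Then
$$r_K^*\le r-i+4\log_q(\w+r)+7$$
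on every $(q,n)$-network, and $r_K^*\ge r-i-1$ on $G_{q,n}$.
\end{thm}

\begin{IEEEproof}
For the achievability we use random invertible precoding, as Matsumoto and Hayashi do \cite{MH}. The choice of the precoder has to be counted in the key, so we shorten it by sampling, as in \cite{New}.

Put $\kappa=r-i+1\le r$ and $d=\w+\kappa$. Then $r<d\le\min\{n,\w+r\}$. Keep only the first $d$ coordinates of each $\vf_e$. The vectors entering each sink then span $\Fq^d$. For $Q\in\mathrm{GL}_d(\Fq)$, consider the code that sends $[K'\ M]\,Q\vf_e$ on $e$, where $K'$ is uniform on $\Fq^{\kappa}$. Every sink can decode it.

The vectors of any $r$ channels lie in some $r$-dimensional subspace $U\subseteq\Fq^d$. View the rows of $Q$ as linear forms, and let $j-\delta_j$ be the rank of the first $j$ rows restricted to $U$. The restriction of $[K'\ M]\,Q$ to $U$ has entropy $r\log q$, and its entropy given $M$ is $(\kappa-\delta_\kappa)\log q$. So these channels leak at most $D(Q,U)\log q$, where
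$$D(Q,U)=i-1+\delta_\kappa\in[0,r].$$

Fix $U$ and choose $Q$ uniformly, one row at a time. Then $\delta_{j+1}-\delta_j\in\{0,1\}$. For $j<r$, the probability of an increase, given the first $j$ rows, is
$$\frac{q^{d-r+j-\delta_j}-q^j}{q^d-q^j}\le2^{-(r-j)-\delta_j}.$$
Hence $\Ex\,2^{\delta_{j+1}}\le\Ex\,2^{\delta_j}+2^{-(r-j)}$, and so $\Ex\,2^{\delta_{r-1}}\le3/2$. Every integer $\delta\ge0$ satisfies $\delta+2^{-1-\delta}\le\frac34\,2^{\delta}-\frac14$. Therefore
$$\Ex\,\delta_\kappa\le\Ex\,\delta_r\le\Ex\big[\delta_{r-1}+2^{-1-\delta_{r-1}}\big]\le\frac78,$$
which gives $\Ex\,D(Q,U)\le i-\frac18$.

Draw $J=32q(\w+r)^4$ independent uniform matrices $Q_1,\dots,Q_J$ from $\mathrm{GL}_d(\Fq)$. By Hoeffding's inequality, the average of $D(Q_\sigma,U)$ over $\sigma=1,\dots,J$ exceeds $i$ with probability at most $\exp(-J/(32r^2))<q^{-rd}$. There are at most $q^{rd}$ subspaces $U$, so we can fix the matrices in such a way that this average is at most $i$ for all $U$.

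Now take $K=(K',\sigma)$, with $\sigma$ uniform on $\{1,\dots,J\}$ and independent of $(M,K')$. Use the code given by $Q_\sigma$, and forward $\sigma$ with every packet. Since $\sigma$ is independent of $M$, the leakage is at most $I(M;Y_A|\sigma)\le i\log q$. The rate of the key is
$$\kappa+\log_qJ\le r-i+4\log_q(\w+r)+7.$$

For the converse, (\ref{eq_list}) holds for every code on $G_{q,n}$, and its left side is now at least $(\w-i)\log q$. Hence
$$|\mfK|\ge q^r\,\frac{q^{\w-i}-1}{q^{\w}-1}\ge q^{r-i-1},$$
which completes the proof.
\end{IEEEproof}

\section{Conclusion}

In this letter, we studied the size of the uniform key that arbitrary zero-error codes need on networks with an $n$-dimensional linear multicast code over $\Fq$. For perfect security and $2\le r<n$, the worst case is $\Theta(r^2+r\sqrt{\w}+r\w/(n-r))$ symbols. On the basis network, no code improves on the key size of rank-metric coding by more than a constant factor. With $i\ge1$ leaked symbols, in the range of Theorem \ref{thm_imp}, the worst case is $r-i$ up to a logarithmic term. The basis network has exponentially many nodes, and we leave open the worst case among networks of size polynomial in $n$, as well as the sharp constants in Theorem \ref{thm_main}.

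\end{document}
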